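# Size-Independent $H_2$ Bounds for Switching Multi-Agent Systems with Hidden Markov Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hespe and Werner bounded the $H_2$-norm of homogeneous multi-agent systems by linear matrix inequalities of single-agent size. Their result allows arbitrary switching among connected undirected graphs with bounded Laplacian spectrum, but requires packet loss that is independent in time. We remove this requirement. The links may be driven by mutually independent, ergodic, finite-state hidden Markov chains in steady state with a common reception probability. The new conditions remain independent of the number of agents and contain the earlier theorem as the memoryless case. For degree-normalised couplings that pass the loss-free test, they certify the disagreement dynamics under Gilbert bursts with mean length proportional to the upper Laplacian eigenvalue bound. For unstable agents coupled only through the lossy links, this order is optimal. For scalar agents on complete graphs with reception probability $1/2$, the required stability margin is asymptotically exact, including its constant.

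## 1. Introduction

A performance test for a large network is useful only if its cost grows slowly with the number of agents. It must also describe the communication realistically. Wireless links tend to lose packets in bursts, which is commonly modelled by hidden Markov chains (Gilbert, 1960; Elliott, 1963).

For multi-agent systems (MASs) with identical agents, Massioni and Verhaegen (2009) obtained scalable tests by decomposing the dynamics along the eigenvectors of the interconnection. Hespe et al. (2022) extended this approach to Bernoulli packet loss. Hespe and Werner (2023a, Theorem 2) then proved that a few linear matrix inequalities (LMIs) of single-agent size bound the $H_2$-norm even when the graph switches arbitrarily. Their proof uses that the current loss pattern is independent of the current state. This fails under bursty loss, and so does the conclusion (Section 4.3).

Markovian loss can be analysed with the theory of Markov jump linear systems (MJLSs), at the price of one Lyapunov matrix for each joint channel state (Costa et al., 2005). On a fixed graph, Xu et al. (2020) obtain small conditions when all links fail simultaneously, while their conditions for non-identical loss enumerate the loss patterns. The closest scalable results are those of Hespe and Werner (2023b) and Hespe et al. (2024), who cover correlation by treating the reception probabilities as uncertain within an interval. Such a test must allow the low reception probability that follows a loss to persist on all links forever. For unstable agents, this limits the certifiable burst length to a constant, however many neighbours an agent has (Remark 4).

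We instead use a Lyapunov matrix that is *not* block-diagonal in the channel state. The ingredients are borrowed from other fields. We extend the transition matrix to a completely positive map, in the spirit of quantum models of classical processes (Gu et al., 2012). The extensions are built from coalescing random maps (Propp and Wilson, 1996) and the amplitude damping channel (Nielsen and Chuang, 2000). The channel space is graded as in the decomposition of Efron and Stein (1981), and Lemma 2 is an analogue of the number-operator bounds for creation and annihilation operators (Reed and Simon, 1975).

The main result is Theorem 2, a test for hidden Markov loss on switching graphs whose size depends neither on the number of agents nor on the number of graphs. It rests on Theorem 1, a criterion for general switched MJLSs. Section 2 introduces the model and Section 3 states both theorems. Section 4 gives examples and two sharpness results, on the tolerable burst length (Theorem 4) and on the stability margin (Theorem 5). Section 5 concludes.

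## 2. Problem Setup

### 2.1 Notation & Definitions

We write $\otimes$ for the Kronecker product, $\preceq$ and $\prec$ for the semidefinite order, $\mathbf 1$ for the vector of ones and $\delta_i$ for the $i$th unit vector. For a random signal, $\|z\|^2=\sum_{k\ge0}\mathbb E\|z_k\|^2$.

Graphs are simple and undirected on the vertices $1,\dots,N$, with $N\ge2$. Their edges $e=\{i,l\}$ are called links. The columns of $U\in\mathbb R^{N\times(N-1)}$ form an orthonormal basis of $\mathbf 1^\perp$.

### 2.2 Packet Loss with Memory

The admissible graphs have link sets $\mathcal E_j$ and Laplacians $L_j$, with $j$ in a finite set $\mathcal K$. An arbitrary deterministic sequence $\nu$ selects the graph $\nu_k$ at time $k$.

**Assumption 1.** There are $0<\underline\lambda\le\bar\lambda$ such that all eigenvalues of $U^TL_jU$ lie in $[\underline\lambda,\bar\lambda]$ for every $j\in\mathcal K$.

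Let $\alpha^{il}_k\in\{0,1\}$ indicate that a packet from agent $l$ can reach agent $i$ at time $k$.

**Assumption 2.** Each link $e=\{i,l\}\in\bigcup_j\mathcal E_j$ carries an irreducible, aperiodic Markov chain $s^e_k$ on a finite set $S_e$, with transition matrix $T_e$ and stationary law $\pi_e$. The chains are mutually independent. The indicators $\alpha_k^{il}$ and $\alpha_k^{li}$ are functions of $s_k^e$, and both have mean $p$ under $\pi_e$.

The chains may differ between links. The loss is *symmetric* if $\alpha^{il}=\alpha^{li}$ on every link. By *Gilbert loss* we mean the symmetric case
$$\alpha_k^{il}=s_k^e\in\{0,1\},\qquad T_e=rI+(1-r)\mathbf 1\begin{bmatrix}1-p&p\end{bmatrix},$$
with $0\le r<1$ and $0<p<1$. Its bursts of lost packets have mean length $b=1/(p(1-r))$.

We summarise a chain by two numbers. For a chain $(T,\pi)$, let $\omega=(\sqrt{\pi_s})_s$ and $\Pi=I-\omega\omega^T$.

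**Definition 1.** A *lift* of $T$ is a map $\Phi(X)=\sum_aK_a^TXK_a$, with finitely many real square matrices $K_a$, such that
$$\Phi(\operatorname{diag}h)=\operatorname{diag}(Th)\quad\text{for all vectors }h.\tag{1}$$
The chain has *memory* $(\chi,\rho)$, where $\chi\ge1$ and $0\le\rho<1$, if there are a lift $\Phi$ and a symmetric $V$ with
$$\Pi\preceq V\preceq\chi\Pi,\qquad\Phi(V)\preceq\rho^2V.\tag{2}$$

A lift preserves the semidefinite order and satisfies $\Phi(I)=I$. Property (2) persists when $\chi$ or $\rho$ is increased. By part (d) of the next lemma, the chains of Assumption 2 therefore always have a common memory.

**Lemma 1.** *Consider an irreducible, aperiodic finite chain.*

*(a) If it is independent in time, it has memory $(1,0)$.*

*(b) If $T_{ss'}\ge(1-r)\pi_{s'}$ for all $s,s'$, with $0\le r<1$, it has memory $(1,\sqrt r)$. This includes Gilbert loss.*

*(c) Gilbert loss with $p=1/2$ has memory $(1,r)$.*

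*(d) In all cases, the chain has memory $(\chi,\rho)$ for some $\chi\ge1$ and $\rho<1$.*

*Proof.* In (a)–(c) we take $V=\Pi$. For (a), the matrices $K_s=\omega\delta_s^T$ give $\Phi_0(X)=(\omega^TX\omega)I$. This lifts $\mathbf 1\pi^T$, and $\Phi_0(\Pi)=0$.

Next we construct a lift for any stochastic $T$ with a positive stationary law $\pi$. Let $f$ be a random map of the state space into itself, with independent values and $\Pr(f(s')=s)=\pi_sT_{ss'}/\pi_{s'}$. With $\Omega=\operatorname{diag}\omega$, define $K_f$ by $K_f\Omega y=\sqrt{\Pr(f)}\,\Omega(y\circ f)$. For $x=\Omega y$,
$$x^T\Phi(\operatorname{diag}h)x=\sum_{s'}\pi_{s'}h_{s'}\,\mathbb E\,y_{f(s')}^2=\sum_{s,s'}\pi_sT_{ss'}h_{s'}y_s^2=x^T\operatorname{diag}(Th)x,$$
so $\Phi$ is a lift. Each $K_f\omega$ is a multiple of $\omega$, so $\Phi(\Pi)\omega=0$. Together with $\Phi(\Pi)\preceq I$, this gives $\Phi(\Pi)\preceq\Pi$.

For (b) with $r>0$, write $T=(1-r)\mathbf 1\pi^T+rT'$, where $T'$ is stochastic with stationary law $\pi$. Let $\Phi'$ be the lift of $T'$ just constructed. Then $\Phi=(1-r)\Phi_0+r\Phi'$ lifts $T$ and $\Phi(\Pi)\preceq r\Pi$. The case $r=0$ is (a).

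For (c), let $\omega'=(1,-1)^T/\sqrt2$ and
$$K_1=\omega\omega^T+r\,\omega'\omega'^T,\qquad K_2=\sqrt{1-r^2}\,\omega\omega'^T.$$
The resulting map fixes $I$ and multiplies $\operatorname{diag}(1,-1)=\omega\omega'^T+\omega'\omega^T$ by $r$. It is thus a lift, and $\Phi(\Pi)=r^2\Pi$.

For (d), take the random-map lift and independent copies $f_1,f_2,\dots$ of $f$. For $x=\Omega y$,
$$x^T\Phi^m(\Pi)x=\mathbb E\operatorname{Var}_\pi(y\circ f_1\circ\dots\circ f_m).$$
Under successive maps, two points move as independent copies of the reversed chain until they meet, and coincide afterwards. The reversed chain is irreducible and aperiodic, so the composition is constant with probability tending to one. Hence $\Phi^m(\Pi)\to0$. Since $\Phi^m(\Pi)\preceq\Pi$, some $m$ satisfies $\Phi^m(\Pi)\preceq\Pi/2$. For $V=\sum_{i=0}^{m-1}\Phi^i(\Pi)$ we obtain $\Pi\preceq V\preceq m\Pi$ and $\Phi(V)\preceq V-\Pi/2\preceq(1-\frac1{2m})V$. ∎

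### 2.3 Decomposable Jump Linear Systems

The joint channel state $\sigma_k=(s_k^e)_e$ is a Markov chain on $S=\prod_eS_e$, with $T=\bigotimes_eT_e$ and $\pi=\bigotimes_e\pi_e$. In channel state $s$ and graph $j$, the Laplacian under loss is given by
$$(\tilde L_{s,j}x)_i=\sum_{l:\{i,l\}\in\mathcal E_j}\alpha^{il}(x_i-x_l).$$
We use the model of Hespe and Werner (2023a),
$$P:\quad\xi_{k+1}=A_{\sigma_k,\nu_k}\xi_k+B_{\sigma_k,\nu_k}w_k,\qquad z_k=C_{\sigma_k,\nu_k}\xi_k+D_{\sigma_k,\nu_k}w_k,\tag{3}$$
$$A_{s,j}=I_N\otimes A^d+\tilde L_{s,j}\otimes A^c+L_j\otimes A^p,\tag{4}$$
with $B$, $C$ and $D$ of the same form. Each agent has $n_\xi$ states.

The *disagreement system* $P_\perp$ is obtained by replacing $I_N$, $\tilde L_{s,j}$ and $L_j$ with $I_{N-1}$, $U^T\tilde L_{s,j}U$ and $U^TL_jU$. Both Laplacians annihilate $\mathbf 1$, so $P_\perp$ describes exactly the signals of $P$ multiplied by $U^T\otimes I$. It is the relevant system for consensus and formation problems.

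## 3. Robust Performance Analysis

We first treat (3) with unstructured matrices. We then use (4) and the independence of the links to eliminate the network size.

### 3.1 Conditions for $H_2$-Analysis

**Definition 2.** System (3) is *mean-square stable* if, for $w=0$, $\mathbb E\|\xi_k\|^2\to0$ for all $\xi_0$, $\sigma_0$ and $\nu$. Its *$H_2$-norm* is given by
$$\|P\|_{H_2}^2=\sup_\nu\sum_i\|z^{\nu,i}\|^2,$$
where $z^{\nu,i}$ is the response to a unit impulse in input $i$ at time $0$, with $\xi_0=0$ and $\sigma_0\sim\pi$.

Let $\mathbf A_j=\operatorname{diag}(A_{s,j}:s\in S)$, and define $\mathbf B_j$, $\mathbf C_j$ and $\mathbf D_j$ likewise. A lift acts on block matrices through the matrices $K_a\otimes I$.

**Theorem 1.** *Let $\Phi$ be a lift of $T$. Suppose that $\mathbf Q\succ0$, not necessarily block-diagonal, satisfies*
$$\mathbf A_j^T\Phi(\mathbf Q)\mathbf A_j+\mathbf C_j^T\mathbf C_j\prec\mathbf Q\qquad\text{for all }j\in\mathcal K.\tag{5}$$
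*Then (3) is mean-square stable and*
$$\|P\|_{H_2}^2\le\max_{j\in\mathcal K}\operatorname{tr}\Big[(\omega\otimes I)^T\big(\mathbf B_j^T\Phi(\mathbf Q)\mathbf B_j+\mathbf D_j^T\mathbf D_j\big)(\omega\otimes I)\Big].\tag{6}$$

*Proof.* See Appendix A.

For block-diagonal $\mathbf Q$, (5) is the usual set of coupled Lyapunov inequalities (Costa et al., 2005). The off-diagonal blocks allow us to choose $\mathbf Q$ as a Kronecker product over the links.

### 3.2 Application to Multi-Agent Systems

Let all chains have memory $(\chi,\rho)$ and put $v=2p(1-p)$. Let $\ell_\lambda=\lambda$ if the loss is symmetric, and $\ell_\lambda=2\bar\lambda$ otherwise. For a tuning parameter $t>0$, set
$$\theta_-=1+\rho^2t,\qquad\theta_+=1+\chi\rho^2t,\qquad\eta=\frac{1+t}{\theta_-}>1,$$
$$v_+=v\theta_+,\qquad v_-=v/\theta_-,\qquad v_0=2\sqrt\chi.$$
Let $M$ be the smallest positive integer with $(1+1/M)^2\le\eta$.

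Write $\bar A_\lambda=A^d+\lambda(pA^c+A^p)$, and define $\bar B_\lambda$, $\bar C_\lambda$ and $\bar D_\lambda$ likewise. The unknowns are symmetric $n_\xi\times n_\xi$ matrices $Q$ and $X_\bullet,Y_\bullet,R_\bullet$ for $\bullet\in\{+,-,0\}$. The following expressions are affine in them:
$$\begin{aligned}
\Xi_\lambda&=\bar A_\lambda^TQ\bar A_\lambda+\bar C_\lambda^T\bar C_\lambda,\\
H_\lambda&=\bar A_\lambda^TQA^c+\bar C_\lambda^TC^c,\\
\Gamma&=A^{cT}QA^c+C^{cT}C^c,\\
\Psi_\lambda&=\Xi_\lambda+v_+\lambda(X_++R_+)+v_-\ell_\lambda Y_-,\\
\Psi'_\lambda&=Y_++X_-+v_0(X_0+Y_0)+v_+\lambda R_++v_-\ell_{\bar\lambda}R_-,\\
\gamma_\lambda^2&=\operatorname{tr}\big[\bar B_\lambda^TQ\bar B_\lambda+\bar D_\lambda^T\bar D_\lambda+v\lambda(\theta_+B^{cT}QB^c+D^{cT}D^c)\big].
\end{aligned}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with all chains of memory $(\chi,\rho)$. Suppose that, for some $t>0$, there are $Q\succ0$ and $X_\bullet,Y_\bullet,R_\bullet$ such that*
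$$\begin{bmatrix}Y_\bullet&H_\lambda\\H_\lambda^T&X_\bullet\end{bmatrix}\succeq0,\qquad\bullet\in\{+,-,0\},\tag{7a}$$
$$\operatorname{diag}(R_+,R_-,R_0)\succeq\mathbf 1\mathbf 1^T\otimes\Gamma,\tag{7b}$$
$$\Psi_\lambda+m\Psi'_\lambda+m^2v_0^2R_0\prec\eta^mQ,\qquad m=0,\dots,M,\tag{7c}$$
*hold for $\lambda\in\{\underline\lambda,\bar\lambda\}$. Then $P_\perp$ is mean-square stable and*
$$\|P_\perp\|_{H_2}^2\le(N-1)\gamma^2,\qquad\gamma^2=\max\{\gamma^2_{\underline\lambda},\gamma^2_{\bar\lambda}\}.$$
*If (7) also holds for $\lambda=0$, then $P$ is mean-square stable and $\|P\|_{H_2}^2\le\gamma_0^2+(N-1)\gamma^2$.*

*Proof.* See Appendix B.

An explicit choice of the multipliers gives a test in $Q$ and one scalar.

**Corollary 3.** *In the setting of Theorem 2, let $g>0$ satisfy*
$$\varepsilon:=\Big(\frac{6\chi\rho}{1-\rho}\,\big(g+g^2+v\bar\lambda g^2\big)\Big)^{1/2}\le\frac12.\tag{8}$$
*The conclusions of Theorem 2 hold, with $\theta_+=1+2\chi\rho$, if (7) is replaced by $\Gamma\preceq g^2Q$ and*
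$$\Xi_\lambda+\frac{v}{(1-\rho)(1-\varepsilon)}\Big[(1+2\chi\rho)\lambda\Gamma+\rho\,\ell_\lambda g^2Q\Big]\prec Q.\tag{9}$$

*Proof.* See Appendix C.

**Remark 1.** The Bernoulli model of Hespe and Werner (2023a), with independence understood jointly, has memory $(1,0)$. Then $\varepsilon=0$, $\theta_+=1$, and $g$ may be arbitrarily large. Condition (9) becomes $\Xi_\lambda+2p(1-p)\lambda\Gamma\prec Q$. At $\lambda\in\{0,\underline\lambda,\bar\lambda\}$ these are the Lyapunov inequalities of their Theorem 2, and their remaining inequalities bound the traces $\gamma_\lambda^2$. Their theorem is therefore contained in the case $\rho=0$.

**Remark 2.** Conditions (7) have ten unknowns of size $n_\xi\times n_\xi$. They involve the graphs only through $\underline\lambda$ and $\bar\lambda$, and the channels only through $p$, $\chi$, $\rho$ and symmetry. For $\rho>0$ and $t=2/\rho$, we have $M=O(1/(1-\rho))$.

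**Remark 3.** Suppose that each of the independent chains drives a group of at most $n$ links. Then Theorem 2 holds with $v$ and $v_0$ multiplied by $n$. Indeed, summing the matrices $W_e$ of Appendix B over each group multiplies the three bounds in (B.2) by at most $n$, by the Cauchy–Schwarz and triangle inequalities. The rest of the proof is unchanged.

## 4. Examples and Sharpness

### 4.1 First-Order Agents with Bursty Loss

The consensus example of Hespe and Werner (2023a) has $A^d=B^d=C^p=1$ and $A^c=-\kappa<0$, with all other matrices zero. Consider symmetric loss of memory $(1,\rho)$. Taking $g=\kappa$ and solving (9) for $Q$ gives
$$\|P_\perp\|_{H_2}^2\le\frac{(N-1)\bar\lambda}{p\kappa\big(2-p\kappa\bar\lambda-2c(1-p)\kappa\big)},\qquad c=\frac{1+3\rho}{(1-\rho)(1-\varepsilon)},$$
provided that (8) holds and the denominator is positive. The memoryless bound is the case $c=1$.

For unstable agents, take $A^d=1.2$, $A^c=-0.01$, $B^d=C^d=1$, all other matrices zero, and $[\underline\lambda,\bar\lambda]=[100,200]$. Consider Gilbert loss with $p=1/2$ and $r=0.9$, so that bursts last 20 steps on average. By Lemma 1(c), the memory is $(1,0.9)$. Choose $t=2$, $Q=4$ and
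$$X_+=Y_-=0.001\,Q,\quad Y_+=X_-=0.049\,Q,\quad X_0=Y_0=0.007\,Q,\quad R_\bullet=0.0003\,Q.$$
Conditions (7a) and (7b) hold because $|H_\lambda|\le0.007\,Q$ and $\Gamma=0.0001\,Q$. At the two endpoints, the left side of (7c) divided by $Q$ is at most
$$0.93+0.177m+0.0012m^2\qquad\text{and}\qquad0.67+0.217m+0.0012m^2.$$
The binomial theorem gives $\eta^m\ge1+0.1345m+0.0105m^2$. Both differences are quadratics with positive leading coefficient and negative discriminant, so (7c) holds. Thus $\|P_\perp\|_{H_2}^2\le4(N-1)$ for every admissible family of graphs, of any size.

Here the reception probability is $0.05$ after a loss and $0.95$ after a success. Under Bernoulli loss with these probabilities, stability of the mean dynamics would require $|1.2+0.05\lambda A^c|<1$ and $|1.2+0.95\lambda A^c|<1$, respectively. No gain $A^c$ satisfies both. A test that covers the whole interval $[0.05,0.95]$ therefore fails for every gain.

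### 4.2 Influence of the Burst Length

To compare networks of different degree, fix $A^d$ and the ratio $\underline\lambda/\bar\lambda$, and let $p>0$. Normalise the couplings as
$$A^c=A_*^c/(p\bar\lambda),\qquad A^p=A_*^p/\bar\lambda,\tag{10}$$
with fixed $A_*^c$ and $A_*^p$, and do the same for $B$, $C$ and $D$. At the two endpoints, the matrices $\bar A_\lambda,\dots,\bar D_\lambda$ then depend on neither $p$ nor $\bar\lambda$.

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(i) Assume (10), and let $Q\succ0$ pass the loss-free test $\Xi_\lambda\prec Q$ for $\lambda\in\{\underline\lambda,\bar\lambda\}$. Let $\gamma_*^2$ be the larger of the two values of $\operatorname{tr}(\bar B_\lambda^TQ\bar B_\lambda+\bar D_\lambda^T\bar D_\lambda)$. There are $c_1,c_2>0$, depending only on $Q$ and the fixed data, with the following property. If all chains have memory $(\chi,\rho)$ and $\chi/(1-\rho)\le c_1p\bar\lambda$, then $P_\perp$ is mean-square stable and*
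$$\|P_\perp\|_{H_2}^2\le(N-1)\Big(\gamma_*^2+\frac{c_2\chi}{p\bar\lambda}\Big).$$
*For Gilbert loss, this holds with $\chi=1$ whenever $b\le c_1\bar\lambda/2$.*

*(ii) Let $A^p=0$ and let $A^d$ have spectral radius $a_0>1$. Under Gilbert loss with*
$$b\ge1+\frac{\bar\lambda}{2\ln a_0},$$
*the system $P_\perp$ is not mean-square stable, for any $A^c$ and any admissible family of graphs.*

*Proof.* See Appendix D.

For agents covered by both parts, such as the unstable agents of Section 4.1, stability is lost at a mean burst length of order $\bar\lambda$, uniformly in $N$ and $p$. Recall that the largest Laplacian eigenvalue lies between the maximum degree and twice that degree. The argument for (ii) is a single-vertex version of the outage obstruction for identical loss in Xu et al. (2020).

**Remark 4.** Assume (10), $A^p=0$ and $a_0>1$. A test that covers Gilbert loss through an interval of conditional reception probabilities also certifies Bernoulli loss with probability $1/b$. On a fixed graph, the mean dynamics of that system have the modes $A^d+(\lambda/b)A^c$, where $\|(\lambda/b)A^c\|\le\|A_*^c\|/(pb)$. By continuity of the spectral radius, they are unstable once $pb$ exceeds a constant depending only on $A^d$ and $A_*^c$. For fixed $p$, interval tests thus reach only $b=O(1)$, whereas Theorem 2 reaches the optimal order under the hypothesis of (i). We do not claim that Theorem 2 is better on every instance. Interval tests also allow unknown probabilities, and may be less conservative at small degree.

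### 4.3 Quantifying Conservatism

For scalar agents with symmetric loss and $\chi=1$, condition (9) multiplies the variance term of the Bernoulli test by about $(1+3\rho)/(1-\rho)$. This factor cannot be reduced in general.

**Theorem 5.** *Let $n_\xi=1$ and $A^c\ne0$, and let the only graph be the complete graph, with $\underline\lambda=\bar\lambda=N$. Consider Gilbert loss with $p=1/2$ and $0<r<1$. Put*
$$a=\bar A_N,\qquad\beta=|A^c|\sqrt{N/2},\qquad c_r=\frac{1+3r}{1-r},\qquad\varepsilon'=\frac{4r\beta^2}{(1-r)^2},$$
*and let $\varepsilon$ be the quantity in (8) for $(\chi,\rho)=(1,r)$ and $g=|A^c|$.*

*(i) If $\varepsilon\le1/2$ and $a^2+c_r\beta^2/(1-\varepsilon)<1$, then Corollary 3 certifies mean-square stability of $P_\perp$.*

*(ii) If $P_\perp$ is mean-square stable, then $a^2+c_r\beta^2/(1+\varepsilon')<1$.*

*Both $\varepsilon$ and $\varepsilon'$ tend to zero as $\beta/(1-r)\to0$, uniformly in $N$.*

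*Proof.* See Appendix E.

Under (10), $\beta=O(N^{-1/2})$. For fixed $r$, the margin $1-a^2$ required by Corollary 3 is then asymptotically exact as $N\to\infty$. The Bernoulli test reads $a^2+\beta^2<1$. Since $c_r>1$, applying it to Gilbert loss would certify some unstable systems for every $r>0$.

## 5. Conclusions

Independence in time is not needed for a size-independent $H_2$ analysis of switching MASs. For independent hidden Markov links with a common reception probability, two memory parameters suffice, and the Bernoulli theorem is recovered when the memory vanishes. The conditions are sufficient, and we do not claim that they are necessary in general. In the settings of Theorems 4 and 5, they attain the optimal order of the burst length and the optimal leading constant in the stability margin, respectively.

## Appendix A. Proof of Theorem 1

Since $\mathcal K$ is finite, (5) remains true after adding $\epsilon I$ to its left side, for some $\epsilon>0$. Fix $\nu$ and a horizon $n$. Define $G_n(s)=0$ and, for $k<n$,
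$$G_k(s)=A_{s,\nu_k}^T\Big(\sum_{s'}T_{ss'}G_{k+1}(s')\Big)A_{s,\nu_k}+C_{s,\nu_k}^TC_{s,\nu_k}+\epsilon I.$$
By the Markov property, if the input vanishes from time $k$ on, then
$$\xi^TG_k(s)\xi=\mathbb E\Big[\sum_{i=k}^{n-1}\big(\|z_i\|^2+\epsilon\|\xi_i\|^2\big)\,\Big|\,\xi_k=\xi,\ \sigma_k=s\Big].\tag{A.1}$$
Let $\mathbf G_k=\operatorname{diag}_sG_k(s)$. By (1), $\Phi(\mathbf G_{k+1})$ is block-diagonal with blocks $\sum_{s'}T_{ss'}G_{k+1}(s')$. Hence
$$\mathbf G_k=\mathbf A_{\nu_k}^T\Phi(\mathbf G_{k+1})\mathbf A_{\nu_k}+\mathbf C_{\nu_k}^T\mathbf C_{\nu_k}+\epsilon I.$$
Because $\Phi$ preserves order, backward induction gives $\mathbf G_k\preceq\mathbf Q$ for all $k\le n$.

Taking $k=0$ in (A.1) and letting $n\to\infty$ yields $\epsilon\sum_i\mathbb E\|\xi_i\|^2\le\|\mathbf Q\|\|\xi_0\|^2$ for every $\sigma_0$. This proves stability.

For an impulse in input $i$, we have $z_0=D_{\sigma_0,\nu_0}\delta_i$ and $\xi_1=B_{\sigma_0,\nu_0}\delta_i$. Apply (A.1) with $k=1$, average over $\sigma_0\sim\pi$ and sum over $i$. The total output energy before time $n$ is at most
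$$\operatorname{tr}\Big[(\omega\otimes I)^T\big(\mathbf B_{\nu_0}^T\Phi(\mathbf G_1)\mathbf B_{\nu_0}+\mathbf D_{\nu_0}^T\mathbf D_{\nu_0}\big)(\omega\otimes I)\Big].$$
Using $\mathbf G_1\preceq\mathbf Q$ and letting $n\to\infty$ gives (6). ∎

## Appendix B. Proof of Theorem 2

We treat $P_\perp$ and $P$ together. For $P$, read $I_N$ in place of $U$ throughout. Fix $j$ and put $L=U^TL_jU$.

We work on the tensor product of the channel spaces $\mathbb R^{S_e}$, the space on which $L$ acts, and $\mathbb R^{n_\xi}$. A matrix acting on some factors is identified with its extension by identities, so matrices on different factors commute. For a matrix function $Z_\lambda$, write $Z_L=\sum_iq_iq_i^T\otimes Z_{\lambda_i}$, where $(\lambda_i,q_i)$ are orthonormal eigenpairs of $L$.

**The Lyapunov matrix.** For each link, take $\Phi_e$ and $V_e$ from (2), and set
$$O_e=I-\Pi_e,\qquad\Theta_e=I+tV_e,\qquad\Sigma_e=(I+\rho^2tV_e)^{1/2}.$$
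The matrix $V_e$ annihilates $\omega_e$, and its eigenvalues on $\omega_e^\perp$ lie in $[1,\chi]$. Hence $\Sigma_e$ fixes $\omega_e$, and the eigenvalues of $\Sigma_e^2$ on $\omega_e^\perp$ lie in $[\theta_-,\theta_+]$. By (2), $\Phi_e(\Theta_e)\preceq\Sigma_e^2$. Since $(1+tx)/(1+\rho^2tx)$ increases with $x$, we also have $\Sigma_e^{-1}\Theta_e\Sigma_e^{-1}\succeq O_e+\eta\Pi_e$.

Let $\Theta$, $\Sigma$ and $\Phi$ be the tensor products of these objects over all links of $\bigcup_j\mathcal E_j$. Then $\Phi$ is a lift of $T$, because Kronecker products of diagonal matrices span all diagonal matrices. Put
$$\mathcal N=\sum_e\Pi_e.$$
This sum of commuting projections has nonnegative integer eigenvalues. We call its eigenspace for the eigenvalue $m$ *level $m$*. Kronecker products preserve the order of positive semidefinite matrices, so
$$\Phi(\Theta)\preceq\Sigma^2,\qquad\Sigma^{-1}\Theta\Sigma^{-1}\succeq\eta^{\mathcal N}.\tag{B.1}$$
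We apply Theorem 1 with $\mathbf Q=\Theta\otimes I\otimes Q$, which does not depend on $j$.

**The fluctuation of the Laplacian.** For $e=\{i,l\}\in\mathcal E_j$, define
$$u_e=\delta_i-\delta_l,\qquad c_e=(\alpha^{il}-p)\delta_i-(\alpha^{li}-p)\delta_l,\qquad W_e=U^Tc_eu_e^TU.$$
Then $W_e$ is a function of $s^e$ with mean zero under $\pi_e$, and $U^T\tilde L_{s,j}U=pL+\sum_{e\in\mathcal E_j}W_e$. Moreover,
$$\sum_{e\in\mathcal E_j}\mathbb E[W_e^TW_e]\preceq vL,\qquad\sum_{e\in\mathcal E_j}\mathbb E[W_eW_e^T]\preceq v\ell_L,\qquad\|W_e\|\le2.\tag{B.2}$$
The first bound follows from $\mathbb E\|c_e\|^2=v$ and $\sum_eu_eu_e^T=L_j$. The third follows from $\|c_e\|,\|u_e\|\le\sqrt2$.

For the second, note that $W_eW_e^T=2U^Tc_ec_e^TU$. Under symmetric loss, $2\mathbb E[c_ec_e^T]=vu_eu_e^T$, and the sum equals $vL$. In general, $2\mathbb E[c_ec_e^T]\preceq2v(\delta_i\delta_i^T+\delta_l\delta_l^T)$. These matrices sum to $2v$ times the degree matrix. Each degree is a diagonal entry of $L_j$, and so is at most $\bar\lambda$.

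Let $\mathbf W_e=\operatorname{diag}(W_e(s):s\in S_e)$ and
$$\hat W=\Sigma\Big(\sum_{e\in\mathcal E_j}\mathbf W_e\Big)\Sigma^{-1}=\sum_{e\in\mathcal E_j}\Sigma_e\mathbf W_e\Sigma_e^{-1}.$$
The zero mean gives $O_e\mathbf W_eO_e=0$. Therefore $\hat W=W_++W_-+W_0$, where $W_\bullet=\sum_{e\in\mathcal E_j}W_{e,\bullet}$ and
$$W_{e,+}=\Pi_e\Sigma_e\mathbf W_eO_e,\qquad W_{e,-}=O_e\mathbf W_e\Sigma_e^{-1}\Pi_e,\qquad W_{e,0}=\Pi_e\Sigma_e\mathbf W_e\Sigma_e^{-1}\Pi_e.$$
The matrices $W_+$, $W_-$ and $W_0$ map level $m$ into the levels $m+1$, $m-1$ and $m$, respectively.

**Lemma 2.** *For every $t\ge0$ and all vectors $x,y$,*
$$\begin{aligned}(x^TW_+y)^2&\le v_+\,(x^T\mathcal Nx)(y^TLy),\\(x^TW_-y)^2&\le v_-\,(x^T\ell_Lx)(y^T\mathcal Ny),\\(x^TW_0y)^2&\le v_0^2\,(x^T\mathcal Nx)(y^T\mathcal Ny).\end{aligned}\tag{B.3}$$
*Furthermore,*
$$W_+^TW_+\preceq v_+(\mathcal N+I)L,\qquad W_-^TW_-\preceq v_-\ell_{\bar\lambda}\mathcal N,\qquad W_0^TW_0\preceq v_0^2\mathcal N^2.\tag{B.4}$$

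*Proof.* Compressing a block-diagonal matrix by $O_e$ replaces it by $O_e$ times its mean under $\pi_e$. The spectral bounds on $\Sigma_e$ therefore give
$$W_{e,+}^TW_{e,+}\preceq\theta_+\mathbb E[W_e^TW_e],\qquad W_{e,-}W_{e,-}^T\preceq\theta_-^{-1}\mathbb E[W_eW_e^T],$$
and $\|W_{e,0}\|\le2\sqrt{\theta_+/\theta_-}\le v_0$. Next,
$$\begin{aligned}|x^TW_+y|&\le\sum_e\|\Pi_ex\|\,\|W_{e,+}y\|,\\|x^TW_-y|&\le\sum_e\|W_{e,-}^Tx\|\,\|\Pi_ey\|,\\|x^TW_0y|&\le v_0\sum_e\|\Pi_ex\|\,\|\Pi_ey\|.\end{aligned}$$
The Cauchy–Schwarz inequality, (B.2) and $\sum_e\|\Pi_ex\|^2\le x^T\mathcal Nx$ yield (B.3).

Each $W_\bullet$ maps distinct levels into distinct, hence orthogonal, levels. It thus suffices to check (B.4) on a vector $y$ of level $m$. Insert $x=W_\bullet y$ into (B.3). In the three cases, use $x^T\mathcal Nx=(m+1)\|x\|^2$, $x^T\ell_Lx\le\ell_{\bar\lambda}\|x\|^2$ and $x^T\mathcal Nx=m\|x\|^2$, respectively. Cancelling $\|x\|^2$ gives (B.4). ∎

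**Extension of (7).** The matrix in (7a) is affine in $\lambda$, and the left side of (7c) is matrix-convex in $\lambda$. Both conditions therefore hold on $[\underline\lambda,\bar\lambda]$, and hence at all eigenvalues of $L$. For $P$, the eigenvalue $0$ is covered by hypothesis.

The matrices $\Psi_\lambda$, $\Psi'_\lambda$ and $R_0$ are positive semidefinite. Passing from $m\ge M$ to $m+1$ thus increases the left side of (7c) by a factor of at most $(1+1/m)^2\le\eta$. So (7c) holds for all integers $m\ge0$.

We may also assume $X_\bullet\succ0$, since adding a small multiple of $I$ to $X_\bullet$ preserves (7). Then (7a) gives $H_\lambda X_\bullet^{-1}H_\lambda^T\preceq Y_\bullet$ at every eigenvalue of $L$.

**Verification of (5).** We have
$$\Sigma\mathbf A_j\Sigma^{-1}=\bar A_L+\hat W\otimes A^c,\qquad\Sigma\mathbf C_j\Sigma^{-1}=\bar C_L+\hat W\otimes C^c.$$
By (B.1) and $\Sigma^2\succeq I$,
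$$\Sigma^{-1}\big(\mathbf A_j^T\Phi(\mathbf Q)\mathbf A_j+\mathbf C_j^T\mathbf C_j\big)\Sigma^{-1}\preceq\Xi_L+H_L\hat W+\hat W^TH_L^T+\hat W^T\Gamma\hat W.\tag{B.5}$$
For a vector $y$, apply (B.3) to the pair $X_\bullet^{-1/2}H_L^Ty$ and $X_\bullet^{1/2}y$. The matrix $X_\bullet$ commutes with $W_\bullet$, and $H_L$ commutes with $\mathcal N$ and $\ell_L$. The inequality of arithmetic and geometric means then gives
$$\begin{aligned}2y^TH_LW_+y&\le y^T(\mathcal NY_++v_+LX_+)y,\\2y^TH_LW_-y&\le y^T(v_-\ell_LY_-+\mathcal NX_-)y,\\2y^TH_LW_0y&\le v_0\,y^T\mathcal N(X_0+Y_0)y.\end{aligned}$$
Applying (7b) to the stacked vector $(W_+y,W_-y,W_0y)$ and using (B.4) gives
$$\hat W^T\Gamma\hat W\preceq v_+(\mathcal N+I)LR_++v_-\ell_{\bar\lambda}\mathcal NR_-+v_0^2\mathcal N^2R_0.$$
Adding these bounds, the right side of (B.5) is at most
$$\Psi_L+\mathcal N\Psi'_L+v_0^2\mathcal N^2R_0.$$
On the joint eigenspace of $\mathcal N$ and $L$ with eigenvalues $m$ and $\lambda$, this is the left side of (7c). It is therefore strictly below $\eta^{\mathcal N}Q$, which is at most $\Sigma^{-1}\mathbf Q\Sigma^{-1}$ by (B.1). This proves (5).

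**Evaluation of (6).** We have $\Sigma\omega=\omega$, and $W_-$ and $W_0$ vanish on level $0$. Hence
$$\Sigma\mathbf B_j(\omega\otimes I)=(\bar B_L+W_+\otimes B^c)(\omega\otimes I).$$
The two terms lie in the orthogonal levels $0$ and $1$. By (B.1) and (B.4),
$$(\omega\otimes I)^T\mathbf B_j^T\Phi(\mathbf Q)\mathbf B_j(\omega\otimes I)\preceq\bar B_L^TQ\bar B_L+v_+L\otimes B^{cT}QB^c.$$
The same calculation with $t=0$, so that $\Sigma=I$, bounds the $\mathbf D_j$ term by $\bar D_L^T\bar D_L+vL\otimes D^{cT}D^c$. The trace in (6) is thus at most $\sum_i\gamma_{\lambda_i}^2$. Since $\gamma_\lambda^2$ is convex in $\lambda$, each of the $N-1$ nonzero eigenvalues contributes at most $\gamma^2$. For $P$, the zero eigenvalue adds $\gamma_0^2$. ∎

## Appendix C. Proof of Corollary 3

We construct a solution of (7) with the given $Q$. By definition,
$$\begin{bmatrix}\Xi_\lambda&H_\lambda\\H_\lambda^T&\Gamma\end{bmatrix}\succeq0,$$
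and $\Xi_\lambda\preceq Q$ by (9). Hence $Y_\bullet=c_\bullet Q$ and $X_\bullet=\Gamma/c_\bullet$ satisfy (7a) for all $c_\bullet>0$. For $0<\zeta<1$, the choice $R_+=\Gamma/(1-\zeta)$ and $R_-=R_0=2\Gamma/\zeta$ satisfies (7b) by Cauchy–Schwarz, because the reciprocals of the three coefficients sum to one.

Let $\rho=0$. Then $\Psi_\lambda\to\Xi_\lambda+v\lambda\Gamma\prec Q$ as $c_+\to\infty$ and $c_-,\zeta\to0$. Fix values with $\Psi_\lambda\prec Q$, and take $c_0=1$. The left side of (7c) does not depend on $t$, and $\eta=1+t$. For large $t$ we have $M=1$, and (7c) holds.

Now let $\rho>0$. Choose
$$t=\frac2\rho,\qquad\zeta=\varepsilon,\qquad c_+=\frac{(1-\varepsilon)(1-\rho)}{\rho},\qquad c_-=\frac{g^2\theta_-}{c_+},\qquad c_0=g.$$
Then $\theta_-=1+2\rho$ and $\theta_+=1+2\chi\rho\le3\chi$, and $\Psi_\lambda$ equals the left side of (9). Put
$$\mu=\eta-1=\frac{2(1-\rho^2)}{\rho(1+2\rho)}\ge\frac{4(1-\rho)}{3\rho}.$$
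By (8),
$$8\chi(g+g^2+v\bar\lambda g^2)\le\varepsilon^2\mu.\tag{C.1}$$
Since $\Gamma\preceq g^2Q$, we have $Y_++X_-\preceq c_+(1+1/\theta_-)Q=(1-\varepsilon)\mu Q$. Using $\varepsilon\le1/2$, $\ell_{\bar\lambda}\le2\bar\lambda$ and (C.1),
$$\begin{aligned}\Psi'_\lambda+v_0^2R_0&\preceq\Big[(1-\varepsilon)\mu+4\sqrt\chi\,g+\frac{3\chi v\bar\lambda g^2}{1-\varepsilon}+\frac{4v\bar\lambda g^2+8\chi g^2}{\varepsilon}\Big]Q\\&\preceq\Big[(1-\varepsilon)\mu+\frac{8\chi}{\varepsilon}(g+g^2+v\bar\lambda g^2)\Big]Q\preceq\mu Q.\end{aligned}$$
Inequality (C.1) also gives $g\le\varepsilon^2\mu/(8\chi)$, so $2v_0^2R_0\preceq(16\chi g^2/\varepsilon)Q\preceq\mu^2Q$. Since $m^2=m+2\binom m2$, the left side of (7c) is strictly below
$$\Big(1+m\mu+\binom m2\mu^2\Big)Q\preceq\eta^mQ.\qquad∎$$

## Appendix D. Proof of Theorem 4

(i) Put $d=p\bar\lambda$ and require $c_1\le1$, so that the hypothesis forces $d\ge1$. By (10), there is $g_*>0$, depending only on $Q$ and the fixed data, such that $\Gamma\preceq g^2Q$ for $g=g_*/d$. Since $v\bar\lambda\le2d$,
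$$\varepsilon^2\le6c_1(g_*+3g_*^2),$$
so (8) holds for small $c_1$. The term added to $\Xi_\lambda$ in (9) is then at most
$$\frac{2}{1-\rho}\,(6\chi d+4d)\,\frac{g_*^2}{d^2}\,Q\preceq20c_1g_*^2Q.$$
The two strict inequalities $\Xi_\lambda\prec Q$ do not depend on $p$ or $\bar\lambda$. Hence (9) holds for small $c_1$, and Corollary 3 applies. Finally,
$$\gamma^2\le\gamma_*^2+\frac{6\chi}{d}\operatorname{tr}\big(B_*^{cT}QB_*^c+D_*^{cT}D_*^c\big),$$
which provides $c_2$. For Gilbert loss, Lemma 1(b) gives $\chi=1$ and $1/(1-\rho)\le2/(1-r)=2pb$.

(ii) Keep the graph constant, start all channels in the loss state, and fix an agent $i$. Its degree is at most $\bar\lambda$. Its links therefore all remain lost during the first $k$ steps with probability at least $(1-1/b)^{\bar\lambda k}$.

The loss is symmetric, so the average state obeys $\bar\xi_{k+1}=A^d\bar\xi_k$. On the event just described,
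$$\xi_k^i-\bar\xi_k=(A^d)^k(\xi_0^i-\bar\xi_0).$$
The norm of this vector is at most that of the state of $P_\perp$. Let the initial difference run through an orthonormal basis of $\mathbb R^{n_\xi}$. The corresponding second moments sum to at least
$$(1-1/b)^{\bar\lambda k}\,\|(A^d)^k\|_F^2\ge\big(a_0^2\,e^{-\bar\lambda/(b-1)}\big)^k\ge1.$$
They cannot all tend to zero. ∎

## Appendix E. Proof of Theorem 5

Stability does not depend on the output matrices, so set them to zero. With Lemma 1(c), $Q=1$ and $g=|A^c|$, condition (9) is the inequality in (i). Since $g\le\beta$ and $v\bar\lambda g^2=\beta^2$, we have $\varepsilon^2\le6(\beta+2\beta^2)/(1-r)$. Together with the formula for $\varepsilon'$, this proves the last claim.

For (ii), write the state matrix of $P_\perp$ as $A(s)=aI+\beta Z(s)$, where $Z=(A^c/\beta)\sum_eW_e$ is symmetric. The $W_e$ are independent with mean zero and $\sum_e\mathbb EW_e^2=(N/2)I$, so $\mathbb EZ^2=I$. Flipping all channel states preserves $\pi$ and negates $Z$, so the odd moments of $Z$ vanish.

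Consider functions $F$ from $S$ to the symmetric $(N-1)\times(N-1)$ matrices, with inner product $\langle F,F'\rangle=\mathbb E\operatorname{tr}(FF')/(N-1)$. Define
$$(\mathcal AF)(s)=A(s)F(s)A(s),\qquad(\mathcal TF)(s)=\sum_{s'}T_{ss'}F(s').$$
Both operators are self-adjoint. Moreover, $\mathcal T\succ0$, because each $T_e$ is symmetric with eigenvalues $1$ and $r$.

Given $\sigma_0=s$, we have $\mathbb E\|\xi_k\|^2=\xi_0^T\big((\mathcal{AT})^kI\big)(s)\,\xi_0$. Stability therefore gives $(\mathcal{AT})^kI\to0$. The operator $\mathcal{AT}$ preserves the pointwise semidefinite order, and every $F$ lies between two multiples of $I$, so $(\mathcal{AT})^k\to0$. The self-adjoint operator $\mathcal T^{1/2}\mathcal A\mathcal T^{1/2}$ is similar to $\mathcal{AT}$, and so has all eigenvalues below one. Thus $\mathcal A\prec\mathcal T^{-1}$.

Test this inequality on $F=I+xZ$ with $x\in\mathbb R$. Since $\mathcal TZ=rZ$, we have $\langle F,\mathcal T^{-1}F\rangle=1+x^2/r$. The matrices $F$ and $A$ commute, and
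$$FA=(aI+x\beta Z^2)+(\beta+ax)Z.$$
The two summands are orthogonal because odd moments vanish. Jensen's inequality, applied to the first, gives
$$(a+x\beta)^2+(\beta+ax)^2\le\langle F,\mathcal AF\rangle<1+x^2/r.$$
Put $u=a^2+\beta^2$. The choice $x=0$ gives $u<1$. The choice $x=2ra\beta/(1-ru)$ then gives
$$u+\frac{4ra^2\beta^2}{1-ru}<1.\tag{E.1}$$
With $h=1-a^2>0$,
$$\frac{a^2}{1-ru}\ge\frac{1-h}{1-r+rh}=\frac1{1-r}\Big(1-\frac h{1-r+rh}\Big)\ge\frac1{1-r}-\frac h{(1-r)^2}.$$
Inserting this into (E.1) yields $h>c_r\beta^2-\varepsilon'h$, which is (ii). ∎
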